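# Sharp PAC-Bayesian Bounds on the Confusion Matrix of the Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morvant, Koço and Ralaivola (2012) bound the operator norm of the confusion matrix of a $Q$-class majority vote by $Q$ times the empirical norm for the Gibbs classifier, plus a term of order $Q^{3/2}\sqrt{KL/m_-}$, where $m_-$ is the size of the smallest class. We determine how far this can be improved. The best leading factor is exactly $\sqrt{Q+3}$, and no deterministic voting rule has a smaller one. With this factor, the complexity term drops to $\sqrt{KL/m_-}$, with no dependence on the number of classes. For every other factor we find the best complexity term up to universal constants. It does not vanish below $\sqrt{Q+3}$, and it decreases like $KL/m_-$ above it.

**Keywords:** PAC-Bayes generalization bounds, Confusion Matrix, Majority Vote, Lower Bounds, Multi-Class Classification

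## 1 Introduction

PAC-Bayesian theory (McAllester, 1999) studies learners that turn a prior distribution $\pi$ over classifiers into a posterior $\rho$. Its bounds concern the Gibbs classifier, which draws a new classifier from $\rho$ for each prediction. The predictor used in practice is often the $\rho$-weighted majority vote. For the misclassification rate, passing from the first to the second costs a factor 2 (Langford and Shawe-Taylor, 2002). Finer comparisons use pairs of voters (Lacasse et al., 2007; Germain et al., 2015) and have multiclass versions (Laviolette et al., 2017; Masegosa et al., 2020).

With $Q$ classes, one also wants to know which classes are mistaken for which. Morvant, Koço and Ralaivola (2012) therefore measure error by the operator norm of the confusion matrix. They prove a PAC-Bayes bound for the Gibbs classifier and transfer it to the vote at the price of a factor $Q$. The same norm appears in stability bounds (Machart and Ralaivola, 2012), in boosting (Koço and Capponi, 2013), and in margin bounds for neural networks (Jin et al., 2025; Zhu et al., 2026). Adams et al. (2024) control all error types of the Gibbs classifier at once, with a complexity term that grows with the number of types. To our knowledge, the bound of Morvant et al. for the vote has been neither improved nor shown to be tight.

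We consider all bounds of the same form as theirs: a multiple $A$ of the empirical Gibbs norm, plus a remainder. We find the best remainder for every $A$, up to universal constants. Its behavior changes at exactly $A=\sqrt{Q+3}$. One family of examples gives all the lower bounds. The matching upper bound avoids estimating the Gibbs confusion matrix, and it reduces the number of examples per class needed for a given remainder from order $Q^3$ to a number independent of $Q$.

Sec. 2 fixes the notation and Sec. 3 recalls the known bound. Sec. 4 states our results. The upper bound is proved in Sec. 5 and its optimality in Sec. 6. Sec. 7 discusses limitations and open questions.

## 2 Setting and Notations

### 2.1 General Problem Setting

Let $X$ be an input space, $Y=\{1,\dots,Q\}$ with $Q\ge3$, and $\mathfrak D$ a distribution on $X\times Y$ giving positive probability to each class. The sample $S=\{(x_i,y_i)\}_{i=1}^m$ has $m_p\ge1$ examples of class $p$, and $m_-=\min_p m_p$. Probabilities are conditional on the labels, so the $x_i$ are independent with laws $\mathfrak D(\cdot\mid y_i)$. Averaging over the labels gives our upper bounds for i.i.d. samples.

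Let $\mathcal F$ be a family of classifiers $f:X\to Y$, with $(f,x)\mapsto f(x)$ measurable. A posterior $\rho$ gives label $c$ the share $\gamma_c(x)=\rho\{f:f(x)=c\}$. The Gibbs classifier $G_\rho$ predicts $c$ with probability $\gamma_c(x)$. The majority vote $B_\rho$ predicts a label of largest share, with any fixed rule for ties.

For a bounded function $g$ on $X\times Y$, its true and empirical class-wise means are the vectors with coordinates
$$L(g)_p=\mathbb E[g(x,p)\mid y=p],\qquad L_S(g)_p=\frac1{m_p}\sum_{i:y_i=p}g(x_i,p).$$

### 2.2 Conventions on Matrices

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. We write $\mathbf e_q$ for the basis vectors of $\mathbb R^Q$ and $\mathbf 1$ for their sum.

The confusion matrix $\mathbf C^f$ has zero diagonal and entries $\mathbb P(f(x)=q\mid y=p)$ for $p\ne q$. Its empirical version is $\mathbf C^f_S$. We set $\mathbf C^{G_\rho}=\mathbb E_{f\sim\rho}\mathbf C^f$ and $\mathbf C_S^{G_\rho}=\mathbb E_{f\sim\rho}\mathbf C_S^f$. These matrices are nonnegative with row sums at most 1. Their norms are therefore at most $\sqrt Q$ and are attained at nonnegative unit vectors.

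## 3 The Known Bound

We recall the following result for comparison only.

**Theorem 1** (Morvant et al., 2012, Theorem 2 and Corollary 2). *Every posterior satisfies $\|\mathbf C^{B_\rho}\|\le Q\|\mathbf C^{G_\rho}\|$. If $m_->8Q$, then with probability at least $1-\delta$, for all $\rho$,*
$$\|\mathbf C_S^{G_\rho}-\mathbf C^{G_\rho}\|\le\sqrt{\frac{8Q}{m_--8Q}\Big[KL(\rho\|\pi)+\ln\frac{m_-}{4\delta}\Big]}.$$

Together, the two statements give
$$\|\mathbf C^{B_\rho}\|\le Q\,\|\mathbf C_S^{G_\rho}\|+\sqrt{\frac{8Q^3}{m_--8Q}\Big[KL(\rho\|\pi)+\ln\frac{m_-}{4\delta}\Big]}.\tag{1}$$

A better matrix concentration inequality cannot remove $Q$ from this remainder. Suppose that $f$ sends each class $p<Q$ to label $Q$ with probability $1/2$ and is otherwise correct. With $n$ examples per class, $\mathbb E\|\mathbf C^f_S-\mathbf C^f\|^2=(Q-1)/(4n)$.

## 4 Optimal Bounds for the Majority Vote

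### 4.1 Definitions and Setting

For a nonnegative matrix $\mathbf C$, let
$$N(\mathbf C)=\max_{q\in Y}\|\mathbf C(\mathbf 1+\mathbf e_q)\|.$$
This is the norm of the vector of class-wise error rates when errors towards one label count twice. Since $\|\mathbf 1+\mathbf e_q\|^2=Q+3$,
$$\|\mathbf C\mathbf 1\|\le N(\mathbf C)\le\sqrt{Q+3}\,\|\mathbf C\|.\tag{2}$$

Next we define the best possible remainder in a bound of the form (1). Fix $Q$, $n$, $K$ and $\delta$, and consider samples with $n$ examples per class. For $A\ge0$, let $\Delta(A)$ be the infimum of the numbers $r\ge0$ such that, for every $X$, $\mathcal F$, $\mathfrak D$ and $\pi$,
$$\mathbb P\Big\{\forall\rho\text{ with }KL(\rho\|\pi)\le K:\ \|\mathbf C^{B_\rho}\|\le A\|\mathbf C_S^{G_\rho}\|+r\Big\}\ge1-\delta.$$

### 4.2 Main Result: The Best Remainder for Every Leading Factor

**Theorem 2.** *Fix $\mathfrak D$, $\pi$ and $\delta\in(0,1]$, and put*
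$$\kappa_\rho=\frac{KL(\rho\|\pi)+\ln(12/\delta)}{m_-},\qquad \hat N=N(\mathbf C_S^{G_\rho}).$$
*With probability at least $1-\delta$, every $\rho$ with $KL(\rho\|\pi)<\infty$ satisfies both*
$$\|\mathbf C^{B_\rho}\|\le\hat N+18\sqrt{\kappa_\rho}\ \le\ \sqrt{Q+3}\,\|\mathbf C_S^{G_\rho}\|+18\sqrt{\kappa_\rho}\tag{3}$$
*and*
$$\|\mathbf C^{B_\rho}\|\le\hat N+3700\sqrt{\hat N\kappa_\rho}+640\,\kappa_\rho.\tag{4}$$

*Proof.* See Section 5.

No condition such as $m_->8Q$ is needed. Our main result shows that (3) and (4) give everything that a bound of the form (1) can give.

**Theorem 3.** *Let $Q\ge3$, $n\ge1$, $K\ge40$ and $0<\delta\le1/2$. Put $\kappa=(K+\ln(1/\delta))/n$ and $A=(1+\varepsilon)\sqrt{Q+3}$. Then*
$$\Delta(A)\asymp\begin{cases}\min\{\sqrt Q,\ |\varepsilon|\sqrt Q+\sqrt\kappa\}&\text{if }-1\le\varepsilon\le0,\\[3pt] \min\{\sqrt Q,\ \sqrt\kappa,\ (1+1/\varepsilon)\kappa\}&\text{if }\varepsilon>0,\end{cases}$$
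*where $\asymp$ means equality up to universal constant factors. For $\varepsilon<0$, moreover, $\Delta(A)\ge|\varepsilon|\sqrt{Q-1}$ for every $n$.*

*Proof.* See Section 6.

As $n$ grows, the best remainder thus stays bounded away from zero for $A<\sqrt{Q+3}$. It has order $n^{-1/2}$ at $A=\sqrt{Q+3}$, and order $n^{-1}$ for every larger $A$.

### 4.3 The Exact Factor and Other Voting Rules

The threshold comes from an exact inequality between the true matrices.

**Proposition 1.** *For all $\mathfrak D$ and $\rho$,*
$$\|\mathbf C^{B_\rho}\|\le N(\mathbf C^{G_\rho})\le\sqrt{Q+3}\,\|\mathbf C^{G_\rho}\|.$$

*Proof.* See Section 5.1.

**Proposition 2.**

*(i) There are $X$, $\mathcal F$ and $\rho$ such that every classifier $H:X\to Y$ satisfies $\|\mathbf C^H\|\ge\sqrt{Q+3}\,\|\mathbf C^{G_\rho}\|>0$ for some $\mathfrak D$.*

*(ii) There are $X$, $\mathcal F$, $\rho$ and $\mathfrak D$ such that every $H:X\to Y$ satisfies $\|\mathbf C^H\|>\sqrt{Q+1}\,\|\mathbf C^{G_\rho}\|$.*

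*Proof.* See the Appendix.

By (i), the constant in Proposition 1 is attained, and the majority vote is exactly minimax among all ways of making $\rho$ deterministic without knowing $\mathfrak D$. By (ii), knowing $\mathfrak D$ barely helps.

One might instead try to avoid the factor by using the empirical matrix of the vote, or its margin version $\mathbf C^{B_\rho}_{S,\theta}$, defined as in Jin et al. (2025). In the latter, example $i$ adds $1/m_{y_i}$ to entry $(y_i,q)$ when $q$ is the wrong label of largest share and $\gamma_{y_i}(x_i)\le\gamma_q(x_i)+\theta$. Neither attempt succeeds.

**Proposition 3.** *Let $n\ge1$ and $\theta,\eta\in(0,1)$. There are $X$, $\mathcal F$, $\pi$ and $\mathfrak D$ such that, almost surely over samples with $n$ examples per class, some $\rho$ with $KL(\rho\|\pi)\le\eta$ has*
$$\mathbf C_S^{B_\rho}=\mathbf 0,\qquad\|\mathbf C^{B_\rho}_{S,\theta}\|=1,\qquad\|\mathbf C^{B_\rho}\|\ge(1-\eta)\sqrt{Q-1}.$$

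*Proof.* See the Appendix.

## 5 Proof of Theorem 2

We first compare the vote with its voters on a single example. We then prove a dimension-free concentration inequality and apply it to tuples of voters. Applying PAC-Bayes bounds to product posteriors is an idea of Lacasse et al. (2007), and our use of joint errors follows them and Masegosa et al. (2020).

### 5.1 A Pointwise Inequality

Define the losses
$$\ell_f(x,y)=\mathbb I(f(x)\ne y),\qquad h_{f,q}(x,y)=\ell_f(x,y)\big(1+\mathbb I(f(x)=q)\big).$$
Then $L(\ell_f)=\mathbf C^f\mathbf 1$ and $L(h_{f,q})=\mathbf C^f(\mathbf 1+\mathbf e_q)$, and likewise on the sample.

Given $\rho$, choose a unit vector $v\ge0$ with $\|\mathbf C^{B_\rho}v\|=\|\mathbf C^{B_\rho}\|$. Draw $f\sim\rho$ and, independently, a label $q$ with probability $v_q^2$. Put
$$\bar h(x,y)=\mathbb E_{f,q}\,h_{f,q}(x,y)=\sum_{c\ne y}\gamma_c(x)(1+v_c^2)\in[0,2].$$
By convexity of the norm,
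$$\|L(\bar h)\|\le N(\mathbf C^{G_\rho}),\qquad\|L_S(\bar h)\|\le\hat N.\tag{5}$$

**Lemma 1.** *Let $\varphi(s)=s\,[1-(1-s)^2(1-s/2)]$. For all $(x,y)$,*
$$v_{B_\rho(x)}\,\mathbb I(B_\rho(x)\ne y)\ \le\ \varphi(\bar h(x,y))\ \le\ \bar h(x,y).$$

*Proof.* On $[0,2]$ we have $\varphi\ge0$ and $0\le s(1-s/2)\le1/2$. Hence
$$s-\tfrac12(1-s)^2\le\varphi(s)\le s,$$
and the left side is nondecreasing on $[0,2]$. It remains to prove the first inequality of the lemma when $B_\rho(x)=q\ne y$. In that case $\gamma_y\le\gamma_q$, so $\gamma_y\le1/2$ and
$$\bar h\ge1-\gamma_y+\gamma_qv_q^2\ge1-\gamma_y(1-v_q^2)\ge\frac{1+v_q^2}2.$$
Therefore
$$\varphi(\bar h)-v_q\ge\frac{(1-v_q)^2}2-\frac{(1-v_q^2)^2}8=\frac{(1-v_q)^2}2\Big(1-\frac{(1+v_q)^2}4\Big)\ge0.\qquad\square$$

Applying $L$ to the leftmost function in Lemma 1 gives $\mathbf C^{B_\rho}v$. Thus
$$\|\mathbf C^{B_\rho}\|\le\|L(\varphi(\bar h))\|\le\|L(\bar h)\|.\tag{6}$$
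With (5) and (2), this proves Proposition 1.

The polynomial $\varphi$ is needed only for (4). It vanishes to second order at zero, which lets us write it as an average of losses that are zero unless two voters err together. For $\omega=(f_0,\dots,f_3)$ and $t=(q_0,\dots,q_3)$, write $h_j=h_{f_j,q_j}$ and define
$$\psi_{\omega,t}=h_0\big[1-(1-h_1)(1-h_2)(1-h_3/2)\big],\qquad J_\omega=\ell_{f_0}\max(\ell_{f_1},\ell_{f_2},\ell_{f_3}).$$
The bracket lies in $[0,2]$ and vanishes when $f_1,f_2,f_3$ are all correct. With the four pairs $(f_j,q_j)$ drawn independently as above, we get
$$0\le\psi_{\omega,t}\le4J_\omega,\qquad\mathbb E_{\omega,t}\,\psi_{\omega,t}=\varphi(\bar h).\tag{7}$$

### 5.2 Concentration Inequality

A union bound over labels would cost $\ln Q$. We avoid it with a weighted form of the classical factorization norm. Say that a finite family $(g_t)$ of functions on $X\times Y$ is *dominated* by a bounded function $F$ if
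$$g_t=\langle u_t,\Phi\rangle,\qquad\|u_t\|\le1,\qquad\|\Phi(x,y)\|\le F(x,y),$$
for some vectors $u_t$ and some measurable map $\Phi$ into a Euclidean space. A single nonnegative function is dominated by itself. We use three rules.

- **Products.** If $(g_t)$ and $(g'_{t'})$ are dominated by $F$ and $F'$, then $(g_tg'_{t'})$ is dominated by $FF'$. Take tensor products.
- **Means.** The functions $(x,y)\mapsto L(g_t)_y$ are dominated by $L(F)_y$. Average $\Phi$ within each class.
- **Complements.** If $F$ is a constant $a>0$, then $(1-g_t)$ is dominated by $1+a$. Use the vectors $(1,\sqrt a\,u_t)/\sqrt{1+a}$ and the map $\sqrt{1+a}\,(1,-\Phi/\sqrt a)$.

For fixed $f$, take $u_q=(1,\mathbf e_q)/\sqrt2$. The three maps
$$\sqrt2\,\ell_f\,(1,\mathbf e_{f(x)}),\qquad\sqrt2\,(1-\ell_f,\,-\ell_f\mathbf e_{f(x)}),\qquad\sqrt2\,(1-\tfrac12\ell_f,\,-\tfrac12\ell_f\mathbf e_{f(x)})$$
show that $(h_{f,q})_q$, $(1-h_{f,q})_q$ and $(1-h_{f,q}/2)_q$ are dominated by $2\ell_f$, $\sqrt2$ and $\sqrt2$ respectively. Since $\psi_{\omega,t}=J_\omega\psi_{\omega,t}$, the rules show that $(\psi_{\omega,t})_t$ is dominated by $2(1+2\sqrt2)J_\omega\le8J_\omega$.

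**Lemma 2.** *Let $(g_t)$ be nonnegative and dominated by $F$, and let $V\ge\sum_pL(F^2)_p$. Put*
$$Z=\max_t\sum_p\big(L(g_t)_p-L_S(g_t)_p\big),\qquad T=\frac{\max(Z,0)^2}V,$$
*with $T=0$ if $V=0$. Then $Z\le\sqrt{VT}$ and $\mathbb E_S\,e^{m_-T/10}\le4$.*

*Proof.* If $V=0$, then every $L(g_t)$ vanishes and $Z\le0$. Otherwise let $\sigma^2=V/m_-$. By independence,
$$\mathbb EZ\le\mathbb E\Big\|\sum_i\frac{\mathbb E\Phi(x_i,y_i)-\Phi(x_i,y_i)}{m_{y_i}}\Big\|\le\Big(\sum_p\frac{L(F^2)_p}{m_p}\Big)^{1/2}\le\sigma.$$
Let $Z^{(i)}$ be $Z$ with $x_i$ replaced by an independent copy $x_i'$. If $t$ attains the maximum in $Z$, nonnegativity gives
$$Z-Z^{(i)}\le\frac{g_t(x'_i,y_i)-g_t(x_i,y_i)}{m_{y_i}}\le\frac{F(x_i',y_i)}{m_{y_i}}.$$
Hence $\sum_i\mathbb E[(Z-Z^{(i)})_+^2\mid S]\le\sigma^2$. Theorem 4 in the Appendix yields $\mathbb P\{Z>\sigma(1+2\sqrt s)\}\le e^{-s}$ for $s>0$. Since $(1+2\sqrt s)^2\le5(1+s)$, the variable $m_-T/5-1$ is stochastically smaller than a standard exponential variable. So $\mathbb Ee^{m_-T/10}\le2\sqrt e<4$. $\square$

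### 5.3 The PAC-Bayes Step

Suppose that each tuple in $\mathcal F^k$ determines a family as in Lemma 2, independently of $S$. By Fubini's theorem and Markov's inequality, $\mathbb E_{\pi^k}e^{m_-T/10}\le12/\delta$ with probability at least $1-\delta/3$. On this event, Theorem 5 in the Appendix gives, for every $\rho$,
$$\mathbb E_{\rho^k}T\le\frac{10}{m_-}\Big(k\,KL(\rho\|\pi)+\ln\frac{12}\delta\Big)\le10k\,\kappa_\rho.$$

Write $b=L(J_\omega)$, $\hat b=L_S(J_\omega)$, $z=L(\psi_{\omega,t})$ and $\hat z=L_S(\psi_{\omega,t})$. Primes refer to a second copy $(\omega',t')$. We apply the preceding bound three times.

| Tuple | Family | $F$ | $V$ |
|---|---|---|---|
| $(f,f')$ | $L(h_{f',q})_y\,h_{f,q}$, indexed by $q$ | $4L(\ell_{f'})_y\,\ell_f$ | $16\langle L(\ell_{f'}),L(\ell_f)\rangle$ |
| $\omega$ | the single function $b_yJ_\omega$ | $b_yJ_\omega$ | $\lVert b\rVert^3$ |
| $(\omega,\omega')$ | $z'_y\,\psi_{\omega,t}$, indexed by $(t,t')$ | $64\,b'_yJ_\omega$ | $64^2\lVert b'\rVert^2\lVert b\rVert$ |

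These values of $V$ are admissible because $L(\ell_{f'})_p\le1$ and $b_p\le\|b\|$. With probability at least $1-\delta$, the following therefore hold for all tuples, all labels and all $\rho$:
$$\langle L(h_{f',q}),L(h_{f,q})-L_S(h_{f,q})\rangle\le4\sqrt{\langle L(\ell_{f'}),L(\ell_f)\rangle\,T_1},\qquad\mathbb E_{\rho^2}T_1\le20\kappa_\rho,\tag{8}$$
$$\langle b,b-\hat b\rangle\le\sqrt{\|b\|^3\,T_2},\qquad\mathbb E_{\rho^4}T_2\le40\kappa_\rho,\tag{9}$$
$$\langle z',z-\hat z\rangle\le64\sqrt{\|b'\|^2\|b\|\,T_3},\qquad\mathbb E_{\rho^8}T_3\le80\kappa_\rho.\tag{10}$$
The variables $T_1,T_2,T_3$ do not depend on $q,t,t'$. The law of these labels may thus depend on $S$ and $\rho$.

### 5.4 Completing the Proof

Fix such a sample and a posterior. All expectations below are over voters and labels.

*Proof of (3).* Let $q$ attain $N(\mathbf C^{G_\rho})$, and put $w=\mathbf C^{G_\rho}(\mathbf 1+\mathbf e_q)$ and $\hat w=\mathbf C_S^{G_\rho}(\mathbf 1+\mathbf e_q)$. Average (8) over independent $f,f'\sim\rho$. By Cauchy–Schwarz and (2),
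$$\|w\|(\|w\|-\hat N)\le\langle w,w-\hat w\rangle\le4\|\mathbf C^{G_\rho}\mathbf 1\|\sqrt{20\kappa_\rho}\le18\|w\|\sqrt{\kappa_\rho}.$$
So $N(\mathbf C^{G_\rho})\le\hat N+18\sqrt{\kappa_\rho}$, and Proposition 1 gives (3).

*Proof of (4).* Lemma 1 and (5)–(7) give
$$\|\mathbf C^{B_\rho}\|\le\|\mathbb Ez\|,\qquad\|\mathbb E\hat z\|\le\hat N.$$
The coordinate $\hat b_p$ is at most $L_S(\ell_{f_0})_p$, and also at most $\sum_{j=1}^3L_S(\ell_{f_j})_p$. These two bounds are independent. Multiplying them and summing over $p$, we obtain
$$\mathbb E\|\hat b\|^2\le3\|\mathbf C_S^{G_\rho}\mathbf 1\|^2\le3\hat N^2.\tag{11}$$

Let $I=\mathbb I(\|b\|\le2\|\hat b\|)$. When $I=0$, we have $\langle b,b-\hat b\rangle\ge\|b\|^2/2$, so (9) forces $\|b\|\le4T_2$. Since $\|z\|\le4\|b\|$ by (7),
$$\|\mathbb E[(1-I)z]\|\le16\,\mathbb ET_2\le640\kappa_\rho.\tag{12}$$

Now put $a=\mathbb E[Iz]$ and $\hat a=\mathbb E[I\hat z]$. As $\hat z\ge0$, we have $\|\hat a\|\le\hat N$. By (11), $\mathbb E[I\|b\|^2]\le12\hat N^2$ and hence $\mathbb E[I\|b\|]\le\sqrt{12}\,\hat N$. Multiply (10) by $II'$ and average over two independent copies. Cauchy–Schwarz gives
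$$\|a\|(\|a\|-\hat N)\le\langle a,a-\hat a\rangle\le64\sqrt{12^{3/2}\hat N^3\cdot80\kappa_\rho}\le3700\,\hat N\sqrt{\hat N\kappa_\rho}.$$
Either $\|a\|\le\hat N$, or we may divide by $\|a\|>\hat N$. In both cases $\|a\|\le\hat N+3700\sqrt{\hat N\kappa_\rho}$. Adding (12) proves (4). $\square$

## 6 Proof of Theorem 3

### 6.1 Upper Bounds

We always have $\Delta(A)\le\sqrt Q$. If $KL(\rho\|\pi)\le K$, then $\kappa_\rho\le2\kappa$.

For $\varepsilon>0$, inequality (3) gives a remainder of order $\sqrt\kappa$. Inequality (4) gives one of order $(1+1/\varepsilon)\kappa$, by (2) and the bound $c\sqrt{\hat N\kappa_\rho}\le\varepsilon\hat N+c^2\kappa_\rho/(4\varepsilon)$.

For $\varepsilon\le0$, write $\|\mathbf C^{B_\rho}\|\le|\varepsilon|\sqrt Q+(1+\varepsilon)\|\mathbf C^{B_\rho}\|$ and apply (3) to the last term.

### 6.2 The Extremal Votes

Fix $2\le k\le Q-1$. For $p\le k$, define a vector of shares by
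$$(Q+3)\,\gamma^{(p)}_c=\begin{cases}2&\text{if }c\in\{p,Q\},\\ k/(k-1)&\text{if }c\le k,\ c\ne p,\\ 1&\text{if }k<c<Q.\end{cases}$$
The shares sum to 1, and label $Q$ has a largest share. Let $\Gamma_k$ be the matrix whose row $p\le k$ is $\gamma^{(p)}$ with the diagonal entry set to zero, and whose other rows vanish.

The nonzero block of $(Q+3)^2\Gamma_k\Gamma_k^{\top}$ is symmetric and nonnegative. Each of its rows sums to
$$k\big(4+(Q-1-k)\big)+(k-1)^2\Big(\frac k{k-1}\Big)^2=k(Q+3).$$
The norm of such a block equals its common row sum, so
$$\|\Gamma_k\|=\sqrt{k/(Q+3)}.\tag{13}$$

Below we let ties go to label $Q$. For any other tie rule, replace $\gamma^{(p)}$ by $(1-\eta)\gamma^{(p)}+\eta\mathbf e_Q$ and let $\eta\to0$ in the resulting bound on $\Delta(A)$.

### 6.3 Choosing the Posterior from the Sample

We combine these votes with the standard device of selecting the luckiest of many independent candidates (see Langford, 2005).

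Let $M=\lfloor e^K\rfloor$, $X=Y\times\{0,1\}^M$ and $0\le s'\le s\le1$. An example of class $p$ is $(p,\xi)$, where $\xi$ has independent Bernoulli$(s)$ coordinates. For $j\le M$ and $c\in Y^k$, define
$$f_{j,c}(p,\xi)=\begin{cases}c_p&\text{if }p\le k\text{ and }\xi_j=1,\\ p&\text{otherwise.}\end{cases}$$
Let $\rho_j$ be the law of $f_{j,c}$ when the $c_p$ are independent with laws $\gamma^{(p)}$. Take $\pi=M^{-1}\sum_j\rho_j$. Then $KL(\rho_j\|\pi)\le\ln M\le K$.

The vote $B_{\rho_j}$ sends each of the first $k$ classes to label $Q$ with probability $s$ and makes no other error. So $\|\mathbf C^{B_{\rho_j}}\|=s\sqrt k$. Row $p$ of $\mathbf C_S^{G_{\rho_j}}$ is row $p$ of $\Gamma_k$ multiplied by $\hat s_{jp}$, the sample frequency of $\xi_j=1$ in class $p$.

The events $E_j=\{\hat s_{jp}\le s'\text{ for all }p\le k\}$ are independent and have a common probability $\alpha$. If $\alpha\ge e^{-n\kappa/2}$, then $M\alpha\ge\frac12e^{K/2}\sqrt\delta\ge2\delta$. Some $E_j$ then occurs with probability at least $1-e^{-2\delta}>\delta$. By (13), we conclude that
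$$\alpha\ge e^{-n\kappa/2}\quad\Longrightarrow\quad\Delta(A)\ge\sqrt k\,\big(s-(1+\varepsilon)s'\big).\tag{14}$$

### 6.4 Three Choices of Parameters

**(a) Any $\varepsilon$.** Take $s'=0$. If $s\le1/2$ and $sk\le\kappa/4$, then $\alpha=(1-s)^{kn}\ge e^{-2skn}\ge e^{-n\kappa/2}$. For $\kappa\le4$, choose $k=2$ and $s=\kappa/8$. For $\kappa>4$, choose $s=1/2$ and $k=\min\{\lfloor\kappa/2\rfloor,Q-1\}$. Then (14) gives
$$\Delta(A)\ge\tfrac16\min\{\kappa,\sqrt\kappa,\sqrt Q\}.$$

**(b) $0\le\varepsilon\le1/4$ and $\kappa\le1$.** Take $k=2$ and
$$s=\min\Big\{\frac12,\frac\kappa{160\varepsilon^2}\Big\},\qquad d=\sqrt{s\kappa/40},\qquad s'=s-d,$$
where $1/0=\infty$. Since $s\ge\kappa/10$, we have $2d\le s$. We also have $\varepsilon s\le d/2$ and $\lambda:=nd^2/s=n\kappa/40\ge1$.

Let $P$ and $P'$ be the laws of $n$ independent Bernoulli variables with means $s$ and $s-2d$. Let $E$ be the event that their average is at most $s-d$. Under $P'$ this average has variance at most $s/n\le d^2$, so Cantelli's inequality gives $P'(E)\ge1/2$. By Cauchy–Schwarz,
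$$\frac14\le P(E)\,\mathbb E_P\Big(\frac{dP'}{dP}\Big)^2=P(E)\Big(1+\frac{4d^2}{s(1-s)}\Big)^n\le P(E)\,e^{8\lambda}.$$
Thus $P(E)\ge e^{-10\lambda}$ and $\alpha=P(E)^2\ge e^{-n\kappa/2}$. By (14),
$$\Delta(A)\ge\sqrt2\,(d-\varepsilon s)\ge d/\sqrt2\ge\tfrac1{120}\min\{\sqrt\kappa,\kappa/\varepsilon\}.$$

**(c) $\varepsilon<0$.** Take $k=Q-1$ and $s=s'=1$. Then $\alpha=1$ and $\Delta(A)\ge|\varepsilon|\sqrt{Q-1}$.

For $\varepsilon\ge0$, the claimed lower bound follows from (a) when $\kappa>1$ or $\varepsilon>1/4$, and from (b) otherwise. Since $\Delta$ is nonincreasing in $A$, the lower bound for $\varepsilon=0$ also holds for $\varepsilon<0$. Combining it with (c) completes the proof. $\square$

## 7 Discussion and Future Work

The leading factor is exact, but the other constants have not been optimized. Those in (4) establish the rate and are too large for numerical use. Theorem 3 concerns balanced samples, so the best dependence on the whole profile $(m_1,\dots,m_Q)$ remains open.

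Our optimality statement is about bounds of the form (1). Bounds that also measure correlations between voters may be much smaller on particular ensembles, and Lemma 2 may help in proving them. Since $\hat N$ is convex in $\rho$, it is also a natural training objective.

Proposition 3 bears on margin bounds. Lemma 3.2 of Jin et al. (2025) bounds the true norm by the norm of the margin matrix, with leading factor 1. In our example, regard the table of shares as the weights. This table is arbitrarily close to the constant table $1/Q$, on which the prior and the perturbed posterior can both be concentrated. For large $n$, the example thus shows that the lemma cannot hold for sample-dependent weights. The reason is that the margin gives no control over which wrong label comes first. A bound with factor 1 would need to account for the other labels that nearly win.

## 8 Conclusion

In the operator norm of the confusion matrix, the majority vote is at most $\sqrt{Q+3}$ times worse than the Gibbs classifier, and no deterministic voting rule has a better guarantee. This factor is the only price that the number of classes imposes on the PAC-Bayes bound. The remainder has the same order as in binary classification (McAllester, 2003), and our examples show that its trade-off with the leading factor is optimal.

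## Appendix

**Theorem 4** (Boucheron, Lugosi and Massart, 2003). *Let $Z$ be a bounded function of independent variables $x_1,\dots,x_m$, and let $Z^{(i)}$ be its value when $x_i$ is replaced by an independent copy. Suppose that $\sum_i\mathbb E[(Z-Z^{(i)})_+^2\mid x_1,\dots,x_m]\le\sigma^2$ almost surely. Then, for all $r>0$,*
$$\mathbb P\{Z>\mathbb EZ+r\}\le e^{-r^2/(4\sigma^2)}.$$

**Theorem 5** (Donsker and Varadhan, 1975). *For probability measures $\rho,\pi$ and measurable $g\ge0$,*
$$\mathbb E_\rho\,g\le KL(\rho\|\pi)+\ln\mathbb E_\pi e^g.$$

### Proof of Proposition 2

(i) Let $X=\{0,1,\dots,Q\}$. For $c\in Y$, set $f_c(0)=c$ and $f_c(x)=x$ for $x\ge1$. Let $\rho(f_c)$ equal $2/(Q+3)$ for $c\in\{1,2,Q\}$ and $1/(Q+3)$ otherwise.

Given $H$, choose two classes in $\{1,2,Q\}\setminus\{H(0)\}$ and concentrate both on the point $0$. Concentrate every other class $p$ on the point $p$. Up to relabeling, $\mathbf C^{G_\rho}=\Gamma_2$, whose norm is $\sqrt{2/(Q+3)}$ by (13). Column $H(0)$ of $\mathbf C^H$ contains two ones, so $\|\mathbf C^H\|\ge\sqrt2$.

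(ii) Let $X$ be a single point and let $\rho$ be uniform on the $Q$ constant classifiers. Then $\|\mathbf C^{G_\rho}\|=(Q-1)/Q$, while every $H$ has $\|\mathbf C^H\|=\sqrt{Q-1}$. The ratio is $Q/\sqrt{Q-1}>\sqrt{Q+1}$. $\square$

The second example also shows that the entrywise factor $Q$ in Proposition 1 of Morvant et al. is exact. The improvement to $\sqrt{Q+3}$ therefore cannot be obtained entry by entry.

### Proof of Proposition 3

Let $X=Y\times\{1,\dots,U\}$ with $U\ge n/\eta$, and let class $p$ be uniform on the points with first coordinate $p$. Let $\pi$ be uniform on $\mathcal F=Y^X$.

Given $S$, let $f$ be correct on the sample points and equal to $Q$ elsewhere. Let $g$ send each class to the next one in cyclic order. For $0<\tau\le\theta/3$, put
$$\rho=(1-3\tau)\pi+2\tau\delta_f+\tau\delta_g.$$
By convexity, $KL(\rho\|\pi)\le3\tau\ln|\mathcal F|$, which is at most $\eta$ for small $\tau$.

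The vote equals $f$, so $\mathbf C_S^{B_\rho}=\mathbf 0$. At each sample point, the label chosen by $g$ comes second, with margin $\tau$. Thus $\mathbf C^{B_\rho}_{S,\theta}$ is a permutation matrix and has norm 1. Finally, the first $Q-1$ entries of column $Q$ of $\mathbf C^f$ are at least $1-n/U\ge1-\eta$. $\square$
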